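\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\up}[2]{\lceil #1\rceil_{#2}}

\begin{document}
\title{Trading Channels for Knowledge of the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station (BS) schedules sources on $K$ unreliable channels and relays their packets over unreliable, delayed links. The sources generate packets according to independent stationary renewal processes with known laws of bounded support. An \emph{informed} BS reads the timestamp of every packet it receives and learns at once whether that packet will be delivered, so it knows the Age of Information (AoI) exactly. A \emph{blind} BS has neither timestamps nor acknowledgments. It only notices whether a received packet repeats the previous one.

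We determine, up to constant factors, how many channels a blind BS needs in the worst case to come within a factor $1+\epsilon$ of the best informed policy. For general renewal traffic the answer is $\Theta(K\epsilon^{-1/4})$. If no inter-generation period is shorter than a fixed fraction of its mean, it is $\Theta(K\log(1/\epsilon))$. If, in addition, the links are reliable and $K\ge\log(1/\epsilon)$, it is $\Theta(K\log^*(1/\epsilon))$, where $\log^*$ is the iterated logarithm. Stationary randomized scheduling needs $\Theta(K/\epsilon)$ channels in all three cases.
\end{abstract}

\section{Introduction}

The Age of Information (AoI) at a destination is the time since the freshest packet it holds was generated. Most schedulers designed for this metric take the current AoI as an input~\cite{survey}. A base station (BS) in the middle of a network often lacks that input, because timestamps belong to the application and acknowledgments come late or never.

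Zhao and Kadota~\cite{ZK} introduced a model of this situation. Sources generate packets according to general renewal processes, a BS selects $K$ sources per slot, and received packets are forwarded over unreliable, delayed links. Without feedback, the only evidence of freshness is whether a received packet is new or repeated. They built estimators from this evidence and proved that a Max-Weight Policy using conditional means is no worse than the Optimal Randomized Policy, which ignores the evidence. Their simulations suggest that knowing the AoI is worth little. We ask how little, and measure the answer in channels.

\vspace{0.5ex}
\noindent\textbf{Challenge.} Under renewal traffic, a timestamp helps to predict the next generation. A blind BS knows only that the last packet appeared between two of its polls. This error displaces the following polls and can accumulate from packet to packet. Moreover, the best informed policy has no known closed form, and constant-factor bounds on its AoI are too coarse for a comparison within $1+\epsilon$.

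\vspace{0.5ex}
\noindent\textbf{Main Contributions.} We use the model of~\cite{ZK}, except that the sources start in independent stationary phases. We find the worst-case number of channels with which a blind BS comes within $1+\epsilon$ of every informed policy on $K$ channels (Theorem~\ref{thm:main}).
\begin{itemize}
\item For general renewal traffic and arbitrary weights, reliabilities and delays, $\Theta(K\epsilon^{-1/4})$ channels are necessary and sufficient. The lower bound already holds for reliable links.
\item For \emph{spaced} traffic, whose periods are at least a fixed fraction of their mean, the number is $\Theta(K\log(1/\epsilon))$. This class includes the uniform and periodic traffic simulated in~\cite{ZK}. Here the missing acknowledgments set the order.
\item For spaced traffic, reliable links and $K\ge\log(1/\epsilon)$, the number is $\Theta(K\log^*(1/\epsilon))$. Duplicate detection then almost replaces timestamps, yet no constant multiple of $K$ suffices for every $\epsilon$.
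\end{itemize}
The bounds do not depend on the number of sources or on the longest period. Randomized policies need $\Theta(K/\epsilon)$ channels (Proposition~\ref{prop:rand}), so a guarantee obtained by comparison with them cannot give these rates.

\vspace{0.5ex}
\noindent\textbf{Related Work.} The closest work is~\cite{ZK} and its sequel~\cite{ZK2}, which simplifies the estimator and tests it in a 5G emulator. Liu, Wang and Chen~\cite{Liu} study Bernoulli traffic when the BS knows the AoI but not the source queues, which is the information given to our informed policies. Delayed or absent feedback is treated in~\cite{Ji,Munari,Zhu,BU}. In particular, Zhu et al.~\cite{Zhu} prove a zero-feedback lower bound for generate-at-will traffic. For Bernoulli traffic with visible timestamps, they bound their policy by a randomized one. We know of no earlier tight comparison between blind and informed scheduling for general renewal traffic.

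Several of our tools have a history. Paying for missing information with extra resources is the approach of Kalyanasundaram and Pruhs~\cite{KP}. Polling patterns anchored at a renewal go back to inspection theory~\cite{BHP,Keller}, and change bits are contrasted with modification dates in web crawling~\cite{Cho}. Iterated logarithms arise in unbounded search~\cite{BY}. One of our lower bounds uses the equal-revenue distribution of auction theory~\cite{HN}. The analysis of randomized policies and Lemma~\ref{lem:cert}(i) follow Kadota and Modiano~\cite{KM}.

Sec.~\ref{sec:model} gives the model and the main theorem, and Sec.~\ref{sec:lower} proves the lower bounds. Sec.~\ref{sec:rand} identifies the sources for which randomization suffices. Sec.~\ref{sec:poll} develops polling rules for the others, and Sec.~\ref{sec:net} combines these rules into a scheduling policy. Sec.~\ref{sec:final} concludes.

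\section{Network Model}\label{sec:model}

There are $N$ source-destination pairs, and time is slotted. The generation slots of source $i$ form a stationary renewal process on $\mathbb Z$. Its inter-generation period $X_i\ge1$ has a largest value $\bar x_i<\infty$, and $\lambda_i:=1/\E[X_i]$. The source stores only its latest packet and keeps it after transmission. In slot $t$ this packet has timestamp $\tau_i(t)\le t$ and system time $z_i(t):=t-\tau_i(t)$.

Let $u_i(t)=1$ if source $i$ transmits in slot $t$. A policy with $K$ \emph{channels} obeys $\sum_iu_i(t)\le K$ in every slot. The link states $c_i^S(t)$ and $c_i^D(t)$ are Bernoulli with means $p_i^S,p_i^D\in(0,1]$. All link states and traffic processes are mutually independent. Slot $t$ has a \emph{reception} if $u_i(t)c_i^S(t)=1$. It has a \emph{delivery} if also $c_i^D(t)=1$, and then the packet reaches its destination $\theta_i\ge0$ slots later.

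A network is \emph{reliable} if $p_i^S=p_i^D=1$ for all $i$. It is \emph{$\kappa$-spaced} if $X_i\ge\E[X_i]/\kappa$ almost surely for all $i$.

\subsection{Age of Information at the Destinations}

Let $\sigma_i(t)$ be the largest timestamp carried by a delivery before slot $t$, with $\sigma_i(1)=\tau_i(0)$. The AoI satisfies $h_i(t+\theta_i)=t+\theta_i-\sigma_i(t)$. For weights $\alpha_i>0$, the Expected Weighted Sum AoI (EWSAoI) of policy $\pi$ is
\[
J^\pi:=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\E[h_i(t+\theta_i)].
\]

When discussing one source we drop its index and write $p:=p^S$ and $q:=p^Sp^D$. Let $S_0<S_1<\cdots$ be its generation slots in $[1,\infty)$, and let $S_{-1}$ be the preceding one. Packet $k$ has \emph{weight} $X_k:=S_k-S_{k-1}$. The weights $X_1,X_2,\ldots$ are i.i.d., and stationarity gives
\begin{equation}\label{eq:palm}
\E\sum_kF(X_k)\I\{S_k=t\}=\lambda\E[F(X)],\qquad \E[X]\le\E[X_0]=\lambda\E[X^2]=2\E[z]+1
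\end{equation}
for every slot $t$ and function $F$.

Packet $k$ is \emph{pending} from slot $S_k$ through the first delivery at or after $S_k$. It is \emph{idle} in those of these slots that have $u(t)=0$. The relative age~\cite{Zou} $g(t):=\tau(t)-\sigma(t)$ is the total weight of the pending packets. Define the \emph{idle cost}
\[
I_T:=\frac1T\sum_{t=1}^T\E[g(t)(1-u(t))],
\]
which charges each packet its weight for every idle slot. Since $\E[\sigma(t+1)-\sigma(t)]=q\E[g(t)u(t)]$,
\begin{equation}\label{eq:identity}
\frac1T\sum_{t=1}^T\E[t-\sigma(t)]=\E[z]+\frac{\E[\sigma(T+1)-\sigma(1)]}{qT}+I_T .
\end{equation}
The middle term is at most $1/q+o(1)$. It tends to $1/q$ if the left side stays bounded, because age grows by at most one per slot and so $\E[T-\sigma(T)]=O(\sqrt T)$. Policies with finite EWSAoI therefore differ only in their idle costs.

\subsection{Observable Network State at the Base Station}

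All policies know the network parameters and the laws of the $X_i$, and may randomize. None sees a packet before receiving it.
\begin{itemize}
\item An \emph{informed} policy knows $\sigma_i(1)$, both link states of all its past transmissions, and the timestamps of all packets received. Thus it knows $h_i(t+\theta_i)$ at the start of slot $t$.
\item A \emph{blind} policy knows which past transmissions were received, and whether each received packet was new or repeated. This is the no-feedback observation of~\cite{ZK}.
\end{itemize}
A BS with delayed feedback lies between the two, so our upper bounds also apply to it.

For a class of networks, let $K^*(K,\epsilon)$ be the least $K'$ with the following property. For every network in the class and every informed policy $\pi$ with $K$ channels, some blind policy with $K'$ channels has EWSAoI at most $(1+\epsilon)J^\pi$. Recall that $\log^*x$ counts how often $\log_2$ must be applied to $x$ to reach a value at most $1$.

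\begin{theorem}\label{thm:main}
Fix $\kappa\ge2$. For every $K\ge1$ and all sufficiently small $\epsilon>0$:
\begin{enumerate}
\item[(a)] over all networks, $K^*=\Theta(K\epsilon^{-1/4})$;
\item[(b)] over $\kappa$-spaced networks, $K^*=\Theta(K\log(1/\epsilon))$;
\item[(c)] over reliable $\kappa$-spaced networks, $K^*=\Omega(K\log^*(1/\epsilon))$ and $K^*=O(K\log^*(1/\epsilon)+\log(1/\epsilon))$.
\end{enumerate}
The constants and the threshold on $\epsilon$ are absolute in (a), and depend only on $\kappa$ in (b) and (c).
\end{theorem}

\section{Lower Bound on the Number of Channels}\label{sec:lower}

Fix $K$ and $\epsilon$, and let a scale $n$ tend to infinity. Each example has $N=Kn/64$ identical sources with $\alpha=1$, $\theta=0$, $p^S=1$ and $p^D\ge1/2$. Its period satisfies $X\le n$ and $\E[X]\ge n/2$. For a set $P$, let $\up{x}{P}$ be the least element of $P$ that is at least $x$.

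\begin{lemma}\label{lem:informed}
Let $Y\subset\{1,\ldots,n\}$ contain $n$ and at most one other point, and suppose $\up{X}{Y}-X\le\min Y$ almost surely. Some informed policy with $K$ channels has long-run idle cost at most $\lambda\E[X(\up{X}{Y}-X)]+o(n)$ for each source.
\end{lemma}
\begin{proof}
Use frames of $2m$ slots, where $m=\lceil n^{2/3}\rceil$. The second halves of the frames run round robin, which selects every source at least once in any $n$ slots. After reading a timestamp $s$, the BS issues a request in each slot $s+y$, $y\in Y$, that has not passed. A source with a request in one frame is given a channel, greedily, in the first half of the next frame and keeps it until a delivery. Unfinished work is dropped, and we then say that the frame overflows.

A source has a request in a frame only if some $S_k+y$ falls in it. These events are independent across sources and have probability at most $8m/n$. The total work is thus dominated by a sum of independent terms with mean at most $Km/4$ and with second moments adding to $O(m)$. An overflow requires a total above $Km/2$ or a single term above $m/2$. By Chebyshev's inequality it has probability $O(1/m)$.

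Suppose that no frame within $2n$ slots of $S_k$ overflows. Let $v\ge S_k-n$ be the last reception before $S_k$, and let it carry timestamp $S_j$. A request is issued in slot $S_j+\up{X_{j+1}}{Y}\ge S_{j+1}>v$. By the hypothesis on $Y$, this slot is at most $S_{k-1}+\up{X_k}{Y}$. The resulting delivery comes after $v$, hence not before $S_k$. So packet $k$ is idle for at most $\up{X_k}{Y}-X_k+4m$ slots.

The other packets have expected weight $O(n/m^2)=o(1)$ per slot. Given the traffic, the time until round robin delivers a packet has second moment $O(n^2)$. By Cauchy--Schwarz, these packets contribute $o(n)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In each example the policy of Lemma~\ref{lem:informed} has EWSAoI at most $n$. Suppose a blind policy with $K'$ channels is within $1+\epsilon$ of it. By~\eqref{eq:identity}, its idle cost, averaged over sources, exceeds the informed one by at most $\epsilon n$.

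Let $M_k$ count the blind policy's transmissions in $[S_{k-1},S_k)$, and let $S_k+d_k$ be its first transmission at or after $S_k$. Packet $k$ is idle for at least $d_k$ slots. Averages below are over sources and packets as $T\to\infty$; capping $d_k$ at $n$ makes the end of the horizon negligible. The average of $\E[M_k]$ is at most $K'/(N\lambda)\le Q:=64K'/K$.

\emph{(a) A short period hides the start of a long one.} Take $p^D=1$ and $\Delta=\lfloor\sqrt\epsilon\,n\rfloor$. With probability $1/2$ let $X=n$, and otherwise let $X$ be uniform on $\{\Delta+1,\ldots,2\Delta\}$. With $Y=\{2\Delta,n\}$, the informed idle cost is at most $2\epsilon n+o(n)$.

Fix all randomness except $X_{k-1}$ and $X_k$. Among the first $M_{k-1}+M_k$ transmissions from slot $S_{k-2}$ on, the new ones are numbers $1$ and $M_{k-1}+1$. Hence the pair $(M_{k-1},M_k)$ determines all observations up to the next transmission, and so determines the slot $S_k+d_k$.

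Put $M=32Q$ and $x=\Delta/(2(M+1)^2)$. Given $X_k=n$, at most $(M+1)^2\lceil x\rceil$ short values of $X_{k-1}$ yield both $M_{k-1}+M_k\le M$ and $d_k<x$. By Markov's inequality, $M_{k-1}+M_k>M$ has average probability at most $1/16$. Thus $\{X_k=n,\ d_k\ge x\}$ has average probability at least $1/4-1/8-1/16-o(1)$. The blind idle cost is at least $x/16-o(n)$. This forces $\sqrt\epsilon/(32(M+1)^2)\le3\epsilon$, so $Q=\Omega(\epsilon^{-1/4})$.

\emph{(b) Losses go unnoticed.} Take $X=n$, $p^D=1/2$ and $Y=\{n\}$. The informed idle cost is $o(n)$. Blind transmissions are independent of $c^D$. Given them, packet $k$ stays pending throughout $[S_k,S_{k+1})$ with probability at least $2^{-M_{k+1}}$, and is then idle for $n-M_{k+1}$ of these slots. By Jensen's inequality the blind idle cost is at least $n2^{-Q}-1$. Hence $Q\ge\log_2(1/\epsilon)$.

\emph{(c) Errors occur at every scale.} For an integer $R\ge4$, let $t_0=R$, $t_{l+1}=8^{t_l}$, $m=t_R$ and $a=4^{-m}n$, with $n$ a multiple of $4^m$. Take $p^D=1$ and $X=n-e$, where $e=a2^j$ with probability $2^{-j-1}$ for $1\le j\le m$, and $e=0$ otherwise. The network is $2$-spaced, and
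\[
\Pb(e=0)\ge1/2,\qquad \Pb(e\ge x)\le a/x,\qquad \E[e]=am/2 .
\]
With $Y=\{n\}$, the informed idle cost is at most $\lambda n\E[e]+o(n)$. Write $e_k=n-X_k$.

First fix all randomness except $X_k$. Suppose that, when $X_k=n$, there are $M$ transmissions in $[S_{k-1},S_{k-1}+n)$, at distances $x_1,\ldots,x_M$ from its right end. The same schedule is followed for every $X_k$ until packet $k$ is noticed. Therefore $\E[M_k]\ge M/2$ and $d_k\ge e_k-\sum_lx_l\I\{e_k\ge x_l\}$, which gives
\begin{equation}\label{eq:first}
\E[d_k;\,e_k>0]\ge\E[e]-2a\E[M_k].
\end{equation}

Next fix all randomness except $X_{k-1}$ and $X_k$. We claim that
\begin{equation}\label{eq:second}
\E[d_k;\,e_k=0]\ge a\big(R-2\E[M_{k-1}]-\E[M_k]\big).
\end{equation}
Define $M$ as above for packet $k-1$. If $M\ge R$, the right side is nonpositive. Otherwise, for some $(t,t')=(t_l,t_{l+1})$ with $l<R$, the interval $S_{k-2}+[n-a2^{t'},n-a2^t)$ contains none of these $M$ transmissions. All values $e_{k-1}=a2^j$ with $t\le j\le t'$ then produce the same observations, and the same schedule until packet $k$ is noticed.

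If $e_{k-1}=a2^j$ and $e_k=0$, then $S_k=s_j:=S_{k-2}+2n-a2^j$. This outcome has probability at least $2^{-j-2}$. Consider the windows $[s_j,s_{j-1})$ for $t<j\le t'$. If at least half contain a scheduled transmission, the outcome $j=t$ gives $\E[M_k]\ge(t'-t)2^{-t-3}\ge R$. If not, each empty window contributes $2^{-j-2}a2^{j-1}=a/8$ to the left side of~\eqref{eq:second}, for a total of at least $a(t'-t)/16\ge aR$. This proves the claim.

By~\eqref{eq:first} and~\eqref{eq:second}, the average of $\E[d_k]$ is at least $\E[e]+a(R-5Q)$. If $5Q\le R-1$, the blind idle cost is at least
\[
\lambda n(1-2^{-m})(\E[e]+a)\ge\lambda n\E[e]+a/2,
\]
which requires $4^{-m}\le2\epsilon$. Choose the largest $R$ with $4^{-t_R}>2\epsilon$. Then $5Q>R-1$, and $R=\Omega(\log^*(1/\epsilon))$ because $\log^*t_R=O(R)$.
\end{proof}

\section{Randomized Scheduling Policy}\label{sec:rand}

We turn to the upper bounds. Fix an informed policy $\pi$ with $K$ channels and finite EWSAoI. Along a subsequence of horizons, each source has a limiting transmission rate $\mu$ and a limiting idle cost $I$. With $A:=\E[z]+1/q+I$, we have
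\begin{equation}\label{eq:bench}
\sum_i\mu_i\le K,\qquad J^\pi\ge\frac1N\sum_i\alpha_i(\theta_i+A_i),
\end{equation}
and $\E[X_0]\le2A$ by~\eqref{eq:palm}. \emph{It suffices to give every source an idle cost of at most $\delta:=I+\epsilon A$.}

Let $\Lambda=2\ln(1/\epsilon)$ in cases (a) and (b) of Theorem~\ref{thm:main}, and $\Lambda=1$ in case (c). Define
\[
L:=\frac1{q\mu},\quad b:=\Big\lceil\frac\Lambda p\Big\rceil,\quad B:=\Big\lceil\frac\Lambda q\Big\rceil,\quad
w:=\max\{B,\lceil\sqrt{\delta L}\,\rceil\},\quad \phi(x):=\lambda\E[\min(X,x)].
\]
Here $L$ is the mean time between deliveries under $\pi$, and $\phi(x)$ is the probability that $x$ given consecutive slots contain a generation. The next lemma is all that we use about $\pi$.

\begin{lemma}\label{lem:cert}
Each source has the following properties.
\begin{enumerate}
\item[(i)] $L\le2A$.
\item[(ii)] $\phi(x)\le4x/L$ for every integer $x\ge w$.
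\item[(iii)] There is a random finite set $P$ of positive multiples of $\lceil\epsilon^2A\rceil$, independent of $X$ and with $\max P\ge\bar x$, such that $e:=\up{X}{P}-X$ satisfies
\[
\lambda\E|P\cap[1,X)|\le\min\{p\mu,\,1/(\epsilon^2A)\},\qquad\lambda\E[X(e-b)^+]\le\delta .
\]
If $q=1$, then also $\lambda\E[Xe]\le I+\epsilon^2A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $M$ deliveries in $T$ slots, $\sum_{t\le T}(t-\sigma(t))\ge T^2/(2(M+1))$. Apply Jensen's inequality and $\E[M]/T\to q\mu$.

(ii) Consider the packets that have a delivery within their first $2x$ slots. Those ended by any one delivery satisfy $\sum\min(X_k,x)\le3x$. Every other packet is idle for at least $x$ slots, or its first $x$ transmissions all fail to deliver. Hence $\phi(x)\le3x/L+I/x+(1-q)^x$. The last term vanishes in case (c). Otherwise $x(1-q)^x\le\exp(-qx/2)/q\le\epsilon A$. So $\phi(x)\le3x/L+\delta/x\le4x/L$.

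(iii) For $k\ge1$, replace $X_k$ by $\bar x$ and keep all other randomness. Let $P_k$ consist of $\bar x$ and all $s\in[1,\bar x)$ for which $\pi$ then has a reception in slot $S_{k-1}+s$. The pair $(S_{k-1},P_k)$ is independent of $X_k$. The actual run makes the same decisions through its first reception at or after $S_k$. Thus $|P_k\cap[1,X_k)|$ counts the receptions in $(S_{k-1},S_k)$. Also, $\up{X_k}{P_k}-X_k$ is at most the idle time of packet $k$ plus the number $\Gamma_k$ of failed transmissions from $S_k$ to that reception. Given the traffic, $\Gamma_k$ is geometric, so
\begin{equation}\label{eq:tail}
\E[(\Gamma_k-b)^+]\le(1-p)^b/p\le\epsilon^2A .
\end{equation}
Average the law of $P_k$ over the packets with $S_{k-1}\le T-\bar x$, and pass to a convergent subsequence. The limit has rate at most $p\mu$ and satisfies $\lambda\E[X(e-b)^+]\le I+\epsilon^2A$. If $q=1$, it satisfies $\lambda\E[Xe]\le I$. Finally, round each point up to a multiple of $\lceil\epsilon^2A\rceil$. This does not increase $|P\cap[1,X)|$ and adds at most $\epsilon^2A$ to $e$.
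\end{proof}

A Randomized Policy selects source $i$ with a fixed probability $\nu_i\le1$, independently across slots. It can be realized on $\lceil\sum_i\nu_i\rceil$ channels. A pending packet has $(1-\nu)/(\nu q)$ further idle slots in expectation, so this is also the idle cost.

\begin{proposition}\label{prop:rand}
If only Randomized Policies are allowed, then $K^*=\Theta(K/\epsilon)$ in each class of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
The choice $\nu=\min\{1,2\mu/\epsilon\}$ has idle cost at most $\epsilon L/2\le\epsilon A$. Conversely, take the reliable network of Sec.~\ref{sec:lower} with $X=n$. The informed idle cost is $o(n)$. By convexity, the average randomized idle cost on $K'$ channels is at least $Kn/(64K')-1$.
\end{proof}

Set $c=1/(16\kappa)$, with $\kappa=1$ in case (a). Call a source \emph{easy} if $w\ge cL$. For an easy source with $w=B$ we have $\mu\ge c/(2\Lambda)$, and we take $\nu=1$. If $w>B$, then $\delta\ge c^2L/4$, and we take $\nu=\min\{1,4\mu/c^2\}$. In both cases $\nu=O(\Lambda\mu)$ and the idle cost is at most $\delta$.

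The other sources are \emph{hard}. They satisfy $\epsilon A\le\delta\le w\le L':=\lfloor L/8\rfloor$. By Lemma~\ref{lem:cert}(ii), $\phi(L')\le1/2$, so $\lambda\E[X;X>L']\ge1/2$. That lemma and Cauchy--Schwarz give
\begin{equation}\label{eq:hard}
\lambda\Pb(X>w)\le\frac4L,\qquad\E[X\mid X>L']\le\frac{\E[X^2]}{\E[X;X>L']}\le4A .
\end{equation}
In cases (b) and (c), the smallest period $x_{\min}$ of a hard source exceeds $w$. Otherwise $1/\kappa\le\phi(w)\le4c$, which is false. Hence $\lambda\le4/L$ in these cases.

\section{Polling without Timestamps}\label{sec:poll}

In this section one hard source has a private channel, and the BS starts in slot $1$ with no observations. Let $H:=\lceil A/\epsilon^3\rceil$, so that $\epsilon^{-3}/2\le H/L\le2\epsilon^{-4}$. Let $\gamma>0$ be a small constant depending only on $\kappa$, and assume $\epsilon\le\gamma$. We write $x\lesssim y$ for $x\le Cy$ with $C$ absolute. Constants in $O(\cdot)$ may depend on $\gamma$ and $\kappa$.

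\subsection{Calls, Clocks and Grids}

A \emph{call} in slot $t$ makes the source transmit from slot $t$ until its next reception. A \emph{burst} consists of calls in $B$ consecutive slots. A \emph{busy period} is a maximal run of slots with transmissions. A \emph{detection} is the first reception, or any later reception of a new packet. At each detection the BS draws a fresh copy of the pattern $P$ and restarts a \emph{clock}, which reads $s$ in the $s$th following slot. Calls that depend on the clock begin after the first detection.

The \emph{wait} $d_k$ is the time from $S_k$ to the first transmission at or after $S_k$. After $\Gamma_k$ failures there is a detection in slot $S_k+d_k+\Gamma_k$. In cases (a) and (b), a burst will start within $w$ slots of this detection, and $d'_k$ counts the slots without a transmission in between. In case (c), $d'_k=0$.

Attach an independent pattern $P_k$ to each packet $k$. It is the pattern drawn at the detection in $[S_{k-1},S_k)$, if there is one. Put $e_k=\up{X_k}{P_k}-X_k$. \emph{Sums over packets now range over $k\ge1$ with $S_{k-1}\le H$.} The slot $S_{k-1}$ and the run through slot $S_{k-1}+d_{k-1}+\Gamma_{k-1}$ are independent of $(X_k,P_k)$. For $Y_k\ge0$ determined by them, and $F\ge0$,
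\begin{equation}\label{eq:wald}
\E\sum_kF(X_k,P_k)Y_k=\E[F(X,P)]\;\E\sum_kY_k,\qquad\E\sum_k1=\lambda H .
\end{equation}

The \emph{grid} of a positive nondecreasing function $f$ is the sequence $x_0=0$, $x_{j+1}=x_j+1+\lfloor f(x_j)\rfloor$. Rounding an integer $u\ge0$ up or down to the grid changes it by at most $f(u)$. An interval $[u,v]$ contains at most $1+(v-u)/f(u)$ grid points.

\begin{proposition}\label{prop:single}
Let $\rho$ be $\epsilon^{-1/4}$, $\log(1/\epsilon)$ and $\log^*(1/\epsilon)$ in cases (a), (b) and (c), respectively. Every hard source has a blind rule with all waits at most $2A$ and
\begin{equation}\label{eq:goal}
\E\sum_kX_k(d_k+d'_k)\le(I+\epsilon A/2)H .
\end{equation}
In slots $1,\ldots,H$ the rule has $O(\rho\mu H)$ transmissions and $O(\epsilon^{-6})$ busy periods in expectation.
\end{proposition}

\subsection{Unreliable Links: Proof for Cases (a) and (b)}

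In case (b), set $r=1/\gamma$ and $f(u)=\gamma(\delta+u)$. In case (a), set $r=\epsilon^{-1/4}/\gamma$, $V=r\gamma\delta$, $W=rV$, and
\begin{equation}\label{eq:f}
f(u)=\min\big\{\gamma(\delta+u),\ \gamma\delta(1+u/V)^{4/3},\ V(1+u/W)^{3/2}\big\}.
\end{equation}
Note that $W^2\ge\delta A$. The last two terms of~\eqref{eq:f} reduce an error from $W$ to $V$ at one packet, and from $V$ to $\gamma\delta$ at the next. These two reductions are the source of the fourth root.

Let $G$ be the grid of $f$, stopped at its first point with $f\ge L$. Since $f(u)\ge u/r$, all earlier points lie in $[0,rL]$. There are $O(1)$ points in $[0,\delta]$. In case (a), the number in $[u,2u]$ is at most
\[
1+\frac1\gamma+\frac{r\,u/V}{(1+u/V)^{4/3}}+\frac{r\,u/W}{(1+u/W)^{3/2}},
\]
and in case (b) only the first two terms occur. Summing over $u=2^j\delta$ gives $|G|=O(r+\log(1/\epsilon))=O(\rho)$.

\begin{algorithm}[h]
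\caption{Polling rule for cases (a) and (b), with clock value $s$}\label{alg:one}
\begin{algorithmic}[1]
\STATE Call in every slot that is a multiple of $L'$.
\STATE Call if $s\le2w$ and $s$ is a multiple of $\lfloor w/r\rfloor+1$.
\STATE Call if $s>w$ and $s\in G$.
\STATE Call if $w<s\le\max P$ and $(\up{s}{P}-s-2b)^+\in G$.
\STATE Divide time into frames of $\lceil\gamma w\rceil$ slots. Start a burst after each of the first two detections in a frame, and after the end of each frame that contains a detection.
\end{algorithmic}
\end{algorithm}

\emph{Number of transmissions.} Let $F$ count the frames that meet $[1,H]$ and contain a detection. The packets generated in one frame are detected in at most two frames. Hence Lemma~\ref{lem:cert}(ii) gives $\E[F]=O(H/L)$.

Line 1 makes $O(H/L)$ calls. At most $3wF$ slots have $s\le2w$, so line 2 makes at most $3rF$ calls. The clock passes $w$ at most $F$ times, so line 3 makes at most $|G|F$ calls. Line 5 starts at most $3F$ bursts.

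In line 4, each value of $\up{s}{P}$ accounts for at most $|G|$ single calls and one block of $2b+1$ consecutive calls. While $P_k$ is in use before $S_k$, at most $|P_k\cap[1,X_k)|+1$ values occur. From $S_k$ until the next detection, only the first call has any effect. Before $S_0$, at most $1+S_0/(\epsilon^2A)$ values occur, and $\E[S_0]\le2A$. Since line 4 becomes active at most $F$ times, the expected number of values is
\[
O\big(H/L+H\min\{p\mu,\,1/(\epsilon^2A)\}\big).
\]
A block of $m\ge1$ consecutive calls causes at most $m+1/p$ transmissions in expectation. Using $1/L\le p\mu$, $b\le2\Lambda/p$ and $B/L\le2\Lambda\mu$, we obtain $O(\rho\mu H)$ transmissions. The expected number of single calls and blocks is $O(\rho\epsilon^{-5})$, which bounds the busy periods.

\emph{Postponed bursts.} If $w=B$, line 5 makes the source transmit in all $w$ slots after every detection, so $d'_k=0$. Suppose $w>B$, so that $w^2\le4\delta L$. Then $d'_k\le\gamma w$, and $d'_k>0$ only if two earlier detections lie in the frame in which packet $k$ is detected. In that event $S_{k-1}$ and $S_k$ both lie in the frame, so $X_k\le w$. Therefore
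\begin{equation}\label{eq:post}
\E\sum_kX_kd'_k\le\gamma w\,\phi(w)H\lesssim\gamma\delta H .
\end{equation}

\emph{Three types of packets.} Line 1 gives $d_k<L'$ for all $k\ge0$. Let $\eta=0$ if $w=B$, and $\eta=w/r$ otherwise. Then $\eta\le w$ and $\eta w\le4\gamma\delta L$. In case (a), also $\eta\le3V$. Put $s_k=X_k-d_{k-1}-\Gamma_{k-1}$. If positive, this is the clock value in slot $S_k$.
\begin{itemize}
\item Packet $k$ is \emph{merged} if $s_k\le0$. Then $d_k=(d_{k-1}-X_k)^+$.
\item It is \emph{early} if $0<s_k\le w$. Then $d_k\le\eta$, by line 2 or line 5.
\item It is \emph{late} if $s_k>w$. Then $X_k>w$.
\end{itemize}
Let $\tilde e_k=(e_k-b)^++(\Gamma_{k-1}-b)^+$. By Lemma~\ref{lem:cert}(iii), \eqref{eq:tail} and~\eqref{eq:wald}, $\E\sum_kX_k\tilde e_k\le2\delta H$. A late packet has $s_k\le X_k$ and $\up{s_k}{P_k}-s_k-2b\le\tilde e_k+d_{k-1}$. Lines 3 and 4 thus give
\begin{equation}\label{eq:late}
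d_k\le f(u_k),\qquad u_k:=\min\{X_k,\ \tilde e_k+d_{k-1}\}.
\end{equation}
Beyond the last point of $G$, this bound follows from $d_k<L$.

Every packet that is not merged, including packet $0$, heads a \emph{chain} formed by itself and the merged packets directly after it. Waits do not increase along a chain, and a merged packet with $X_k>L'$ has wait zero. Call $k$ \emph{marked} if it is not merged or has $X_k>L'$. For each chain, at most one marked $k$ has $k-1$ in the chain and $d_{k-1}>0$. So for any nondecreasing $\psi$ that vanishes on $[0,\eta]$,
\begin{equation}\label{eq:chain}
\sum_{k\text{ marked}}\psi(d_{k-1})\le\psi(L)+\sum_{k\text{ late}}\psi(d_k).
\end{equation}

\emph{Second moments.} Let $U=\sum_{\rm late}u_k^2$ and $Z=\sum_{\rm late}d_k^2$. Let $n_w$ count the packets with $X_k>w$, so that $\E[n_w]\le4H/L$ by~\eqref{eq:hard}. Taking $\psi(d)=d^2\I\{d>\eta\}$ in~\eqref{eq:chain} gives
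\begin{equation}\label{eq:prev}
\sum_{k\text{ not merged},\ X_k>w}d_{k-1}^2\le\eta^2n_w+L^2+Z .
\end{equation}
Late packets satisfy $u_k^2\le2X_k\tilde e_k+2d_{k-1}^2$ and $d_k\le\gamma(\delta+u_k)$. Hence
\[
U\le2\sum_kX_k\tilde e_k+2(\eta^2n_w+L^2+Z),\qquad Z\le2\gamma^2(\delta^2n_w+U).
\]
Also $L^2\le4A^2\le4\gamma^2\delta H$. For $\gamma\le1/4$ we conclude that
\begin{equation}\label{eq:moments}
\E[U]\lesssim\delta H,\qquad\E[Z]\lesssim\gamma^2\delta H .
\end{equation}

\emph{Cost of merged and early packets.} We now bound the costs $X_kd_k$. In a chain with head $j$, the merged packets with positive wait are generated during the wait of $j$. Their weights add to at most $d_j$, so they cost at most $d_j^2$. Over late heads and head $0$, this totals at most $Z+L^2$. Under an early head, each merged packet costs at most $\eta\min(X_k,w)$. An early packet has $X_k\le w+d_{k-1}+\Gamma_{k-1}$, so it costs at most
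\[
\eta\min(X_k,w)+\I\{X_k>w\}\big(\eta^2+d_{k-1}^2+\eta\Gamma_{k-1}\big).
\]
Use $\phi(w)\le4w/L$, $\E[\Gamma_{k-1}]\le w$, \eqref{eq:prev} and~\eqref{eq:moments}. The expected total is $\lesssim\eta wH/L+L^2+\E[Z]\lesssim\gamma\delta H$.

\emph{Cost of late packets.} By~\eqref{eq:late}, $d_k\le\gamma(\delta+2\tilde e_k)+f(2d_{k-1})$. The first term contributes at most $5\gamma\delta H$.

In case (b), we use~\eqref{eq:wald} and $\E[X]\le\kappa X_k$. The second term contributes at most
\[
\gamma\delta H+2\gamma\E[X]\,\E\sum_kd_{k-1}\le\gamma\delta H+8\gamma A^2+2\gamma\kappa\,\E\sum_kX_kd_k .
\]
For $\gamma\le1/(4\kappa)$, the last summand is at most half the total cost and can be absorbed.

In case (a), let $\psi(d)=(d/V)^{4/3}\I\{d>8V\}$, so that $f(2d)\lesssim\gamma\delta(1+\psi(d))$. Split the packets according to whether $X_k>L'$. For these, \eqref{eq:wald} and~\eqref{eq:hard} let us replace $X_k$ by $4A$ in expectation. The others have $X_k\le4A$. Thus, by~\eqref{eq:chain},
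\[
\E\sum_{\rm late}X_k\psi(d_{k-1})\le4A\,\E\sum_{\rm marked}\psi(d_{k-1})\le4A\psi(L)+4A\,\E\sum_{\rm late}\psi(d_k).
\]
If a late packet has $d_k>8V$, the third term of~\eqref{eq:f} forces $u_k>3W$ and $\psi(d_k)\le(1+u_k/W)^2\le2u_k^2/W^2$. The right side is therefore at most $4A(2/\epsilon)^{4/3}+8A\E[U]/W^2\lesssim H$.

In both cases, together with~\eqref{eq:post}, $\E\sum_kX_k(d_k+d'_k)\lesssim\gamma\delta H$. For small $\gamma$ this is at most $\delta H/2$, which proves~\eqref{eq:goal}.\hfill$\square$

\subsection{Reliable Links: Proof for Case (c)}

Now every call is one delivery, $L=1/\mu$ and $\lambda\le4\mu$. We can no longer afford a geometric grid at every packet. We first improve the pattern slightly, and then follow it with a loss that this gain and the slack $\epsilon A$ cover.

Let $g^*=\max_{x\ge1}x\lambda\E[X;\,e\ge x]$, attained at the integer $x^*$. For each $y\in P$, add the point $y-x^*$ if it exceeds the preceding point of $P\cup\{0\}$. This lowers $e$ by $x^*$ whenever $e\ge x^*$, never raises it, and at most doubles $|P\cap[1,X)|+1$. From now on $P$ is the enlarged pattern. With $\beta:=\kappa(g^*+\epsilon A)$ and $\lambda X\ge1/\kappa$, we have
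\begin{equation}\label{eq:weak}
\lambda\E[Xe]\le I+\epsilon^2A-g^*,\qquad\Pb(e\ge x)\le\beta/x\quad(x>0).
\end{equation}

Let $m_0=1$, $m_{j+1}=2^{m_j}$ and $T_j=\lceil\beta m_j^4\rceil$. Let $\mathcal T=\{0,T_1,\ldots,T_J\}$, where $J\ge1$ is least with $T_J\ge x_{\min}$. Since $x_{\min}\le2A$, we have $|\mathcal T|=O(\log^*(1/\epsilon))$ and $m_j^4\le2/\epsilon$ for $j<J$.

Let $G_j$ be the grid of $u\mapsto\gamma\beta+\gamma u/m_j^2$, restricted to $[0,\beta m_{j+1}^4]$. Each step multiplies $\beta+u$ by at least $1+\gamma/m_j^2$, so $|G_j|=O(m_j^3)$. The coarse set $\mathcal T$ bounds the size of the current error, and a grid $G_j$ corrects that error at the next packet.

\begin{algorithm}[h]
\caption{Polling rule for case (c), with clock value $s$}\label{alg:two}
\begin{algorithmic}[1]
\STATE Call in every slot that is a multiple of $x_{\min}$.
\STATE At a detection, let $\Delta$ be the time since the previous reception, or $x_{\min}$ if there is none. Set the \emph{level} $\ell$ to the least $j\ge0$ with $\Delta\le T_{j+1}$.
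\STATE Call if $s\le\max P$ and $\up{s}{P}-s$ belongs to the sumset $G_\ell+\mathcal T$.
\end{algorithmic}
\end{algorithm}

By line 1, $d_k<x_{\min}$, so every packet has its own detection. Let $\ell_k<J$ be the level set there. Since $d_k<\Delta$, we have $d_k<\beta m_{\ell_k+1}^4$. Define
\[
\xi_k=\gamma\beta+\gamma d_k/m_{\ell_k}^2,\qquad R_k=e_k+\xi_{k-1}.
\]
We claim that, for $k\ge1$,
\begin{equation}\label{eq:claim}
d_k\le R_k,\qquad\text{and}\qquad\ell_k=j\ge1\ \text{ implies }\ R_k\ge T_j .
\end{equation}

In slot $S_k$ the clock reads $s=X_k-d_{k-1}$. Let $y=\up{s}{P_k}$, so that $y-s\le e_k+d_{k-1}$. Round $\min\{y-s,d_{k-1}\}$ down to a point $x$ of $G_{\ell_{k-1}}$. This loses at most $\xi_{k-1}$. A call is scheduled at clock value $y-x\in[s,s+R_k]$, which proves the first assertion.

Suppose $R_k<T_j$ with $1\le j\le J$, so that $y-x-T_j<s$. Let $y'<s$ precede $y$ in $P_k\cup\{0\}$. There is a reception at clock value $\max\{y',y-x-T_j\}$, by line 3 or because this value is zero. Thus $\Delta\le T_j$ and $\ell_k<j$. This proves~\eqref{eq:claim}.

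\emph{Cost.} Put $\bar n=\lambda H\ge\epsilon^{-3}/2$, $\Xi=\E\sum_k\xi_{k-1}$ and $D=2\beta\bar n+2\Xi$. By~\eqref{eq:weak} and Markov's inequality,
\begin{equation}\label{eq:Rtail}
\E\sum_k\I\{R_k\ge x\}\le D/x .
\end{equation}
Consequently, for each $j\ge0$,
\[
\E\sum_kd_k\I\{\ell_k=j\}\le\int_0^{\beta m_{j+1}^4}\min\{\bar n,D/x\}\,dx\le4Dm_j .
\]
Since $\sum_j1/m_j\le2$ and $d_0\le2A\le2\beta\bar n$, it follows that $\Xi\le3\gamma\beta\bar n+8\gamma D$. For $\gamma\le1/32$ this gives $\Xi\lesssim\gamma\beta\bar n$ and $D\lesssim\beta\bar n$. By~\eqref{eq:wald}, \eqref{eq:weak} and~\eqref{eq:claim},
\[
\frac1H\E\sum_kX_kd_k\le\lambda\E[Xe]+\frac{\Xi}{\bar n}\le I+\epsilon^2A-g^*+C\gamma\kappa(g^*+\epsilon A).
\]
Taking $C\gamma\kappa\le1/4$ proves~\eqref{eq:goal}.

\emph{Number of transmissions.} By~\eqref{eq:claim} and~\eqref{eq:Rtail},
\[
\E\sum_k|G_{\ell_{k-1}}|=O\Big(\epsilon^{-3/4}+\bar n+\sum_{j\ge1}m_j^3\frac{D}{\beta m_j^4}\Big)=O(\bar n).
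\]
While $P_k$ is in use, line 3 makes at most $1+|\mathcal T||G_{\ell_{k-1}}|(|P_k\cap[1,X_k)|+1)$ calls. By~\eqref{eq:wald} and Lemma~\ref{lem:cert}(iii), these total $O(|\mathcal T|(\mu+\lambda)H)$ in expectation. Until packet $0$ is detected, line 3 makes $O(|\mathcal T|\epsilon^{-3/4}\epsilon^{-2})=O(|\mathcal T|\bar n)$ calls in expectation. Line 1 makes at most $\kappa\lambda H$. The sum is $O(\rho\mu H)$. As $\mu H\le2\epsilon^{-4}$, this also bounds the busy periods.\hfill$\square$

\section{Blind Scheduling Policy}\label{sec:net}

It remains to run these rules under a limit on the number of transmissions in every slot. We use the following Chernoff bound~\cite[Theorem~4.4]{MU}: if $Y$ is a sum of independent indicators and $y\ge6\E[Y]$, then $\Pb(Y\ge y)\le2^{-y}$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The policy uses two groups of channels. The first runs a Randomized Policy. Easy sources get the probabilities chosen in Sec.~\ref{sec:rand}, and hard sources get $\nu=\mu$. This takes $O(\Lambda K)$ channels and gives every easy source an idle cost of at most $\delta$.

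For each hard source $i$, divide time into \emph{epochs} of $H_i$ slots, with an independent uniform offset. Its \emph{virtual run} restarts the rule of Proposition~\ref{prop:single} in each epoch, as if on a private channel. The virtual runs of different sources are independent. By stationarity and the uniform offset, run $i$ transmits in any given slot with probability at most $\nu'_i=O(\rho\mu_i)$.

The second group has $K_2=\lceil6\sum_i\nu'_i+9\log_2(1/\epsilon)\rceil$ channels. Each busy period of a virtual run takes a free channel at its start and holds it to its end. If none is free, the source \emph{abandons} its rule for the rest of the epoch. A source chosen by both groups transmits once.

This policy is blind. Until abandonment, every virtual reception really occurs. It is new relative to the previous virtual reception exactly when it, or some real reception between the two, was new.

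A busy period is refused only if $K_2$ other virtual runs transmit in its first slot. Given the virtual run of source $i$, this has probability at most $2^{-K_2}\le\epsilon^9$. An epoch is therefore abandoned with probability $O(\epsilon^{-6}\epsilon^9)$, which is at most $\epsilon^2$ for small $\epsilon$.

Consider one epoch, with slots and packets numbered as in Sec.~\ref{sec:poll}. Follow packet $k\ge1$ until its burst ends, or until its detection in case (c). Stop earlier if the epoch ends or is abandoned. Up to this stopping time the packet is idle for at most $d_k+d'_k$ slots. Stop packet $0$ when it is generated. Given the traffic and the past, a packet still pending when stopped has at most $L$ further idle slots in expectation, thanks to the first group. The expected weight of such packets has four parts.
\begin{itemize}
\item Packet $0$ has expected weight at most $2A$.
\item A packet cut off by the end of the epoch has $S_k+2A+\Gamma_k+2w>H$. By~\eqref{eq:palm}, these packets have expected weight $O(A)$.
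\item The packets $k\ge1$ of an epoch have total weight at most $H$, so abandonment accounts for at most $\epsilon^2H$.
\item A completed burst has no delivery with probability $(1-q)^B\le\epsilon^2$, which accounts for at most $\epsilon^2H$.
\end{itemize}
The extra cost is $O(L(A+\epsilon^2H))=O(\epsilon^2AH)$, which is at most $\epsilon AH/2$ for small $\epsilon$. Together with~\eqref{eq:goal}, every hard source has long-run idle cost at most $I+\epsilon A$.

By~\eqref{eq:identity} and~\eqref{eq:bench}, the EWSAoI is at most $(1+\epsilon)J^\pi$. The two groups use $O(\rho K+\log(1/\epsilon))$ channels. In cases (a) and (b), the first term absorbs the second.
\end{proof}

\begin{remark}
The policy computes no posterior distribution and no AoI estimate while it runs. Its decisions use only counters and stored patterns and grids. The traffic law enters through these tables, whose computation we have not tried to make efficient.
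\end{remark}

\section{Final Remarks}\label{sec:final}

We compared a BS that knows the AoI with one that can only recognize repeated packets, under independent stationary renewal traffic with known laws. To close the gap to $1+\epsilon$ in the worst case, the number of channels must grow by a factor of order (i) $\epsilon^{-1/4}$ in general; (ii) $\log(1/\epsilon)$ for spaced traffic; and (iii) $\log^*(1/\epsilon)$ for spaced traffic on reliable links with $K\ge\log(1/\epsilon)$.

These are laws for small $\epsilon$, and our constants are large. Open questions include whether the additive $\log(1/\epsilon)$ in Theorem~\ref{thm:main}(c) is needed, whether the bounds survive synchronized starting phases, and how many channels the Max-Weight Policy of~\cite{ZK} itself requires.

\end{document}
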